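# A Law of Large Numbers for the Full Sets of Random Euclidean Steiner Minimal Trees in the Plane

Claude

*Autonomous unpublished manuscript*

Exact algorithms assemble a Steiner minimal tree from full sets, and they are usually tested on uniformly random terminals. We show that, for the Euclidean metric in the plane, the decomposition they are looking for obeys a law of large numbers. For $n$ independent uniform terminals in a square and each fixed $k$, the number of full sets of size $k$ in the optimal tree, divided by $n$, converges in probability to a constant. So does the number of Steiner points. We also show that the largest full set has $o(n)$ terminals in probability. The proof adapts the Aizenman–Wehr argument from the theory of disordered magnets, and uses tiny rings of terminals to measure the directions of optimal edges. It gives neither the constants nor a rate of convergence.

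## 1. INTRODUCTION

Let $X$ be a finite set of *terminals* in the plane. A *Euclidean Steiner minimal tree* for $X$ is a shortest connected network containing $X$. Cutting it at the terminals leaves its *full components*, whose terminal sets are its *full sets*. The successful exact algorithms first list candidate full sets and then select among them.

Salowe and Warme [12] carried this method over to the rectilinear metric. They studied how many full sets of each size a random input has, and asked why Euclidean inputs seemed to decompose more readily than rectilinear ones. Their probabilistic bounds, like later ones, concern candidates. Behind them lies a more basic question: what does the decomposition of the optimal tree itself look like when $n$ is large?

The length of the tree has long been known to satisfy a limit law [3, 13]. That proof glues together optimal trees for small squares. The glued tree is nearly as short as the optimum, but it need not resemble it. Nor can one argue locally, because no bound is known on how far a change in one terminal propagates.

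We prove the following for $n$ independent uniform terminals in a square, with the Euclidean metric. All limits are in probability.

1. For each $k\ge2$, the optimal tree has $(f_k+o(1))n$ full sets of size $k$, where $f_k$ is a constant. The shapes of these sets, together with the terminals near them, also have limiting frequencies (Theorem 3).
2. The tree has $(1-\sum_k f_k+o(1))n$ Steiner points (Corollary 1).
3. Its largest full set has $o(n)$ terminals (Theorem 4).

The argument has three steps. The *force* at a terminal is the sum of the unit vectors along its edges. Section 4.1 shows that every bounded local statistic that is linear in the forces converges. Counting full sets is not linear in the forces. Section 4.2 overcomes this by examining the rare places where the input contains a tiny ring of terminals: there, a linear statistic reveals the directions of the edges that leave the ring. Section 4.3 shows that the direction of one edge almost always identifies a small full component. Section 5 discusses the scope of the proof, and the Appendix proves a geometric lemma about rings.

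## 2. TERMINOLOGY

We identify the plane with $\mathbb C$, write $\langle\cdot,\cdot\rangle$ for the real inner product, and let $B(x,r)$ be a closed disc. The length of a network $N$ is $|N|$, and $L(X)$ is the least length of a connected network containing $X$. The letter $C$ denotes absolute constants.

The set $X_n$ consists of independent uniform points $t_1,\dots,t_n$ in a square of area $n$, whose orientation is arbitrary. It always satisfies $L(X_n)\le Cn$ [8]. Almost every finite planar configuration has a unique Steiner minimal tree [2], so we may speak of *the* tree $T$ of $X_n$. We write $\Pi_D$ for a Poisson process of intensity one in a region $D$.

Edges of a Steiner minimal tree meet at angles of at least $120^\circ$. Its nonterminal vertices, the *Steiner points*, have degree three [9]. A *star* is a nonempty set of unit vectors with pairwise angles at least $120^\circ$. A star has at most three members, and each of its subsets has a sum of norm at most one.

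The *rays* at a terminal $t$ are the unit vectors along the edges leaving $t$. They form a star $\sigma_t$, whose sum is the *force* $g_t$. The *class* of a unit vector $u$ is $u^6$. All edges of one full component have the same class.

A function $\varphi(t,X)$, $t\in X$, is *local* if it is a measurable function of $(X-t)\cap B(0,\rho)$ for some fixed $\rho$, its *range*. Finally, $r_t$ is the smaller of $1$ and half the distance from $t$ to the nearest other terminal.

## 3. LITERATURE SURVEY

The two-phase method was developed for the Euclidean plane by Winter [16], Cockayne and Hewgill [6], and Winter and Zachariasen [17]. Their evidence on random inputs is experimental.

For the rectilinear metric, Salowe and Warme [12] gave an $O(n^2)$ bound on the expected number of candidates of a fixed size $k$. Zachariasen [19] observed about $4n$ candidates in all, and Wulff-Nilsen [18] proved the bound $O(n\pi^k)$ for size $k$. Such bounds count the sets that pass local tests. They do not say which sets are used.

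Less is known about optimal trees. Bern [4] showed that the expected minimum number of Steiner points in a rectilinear Steiner minimal tree grows linearly, without obtaining a limit. Steele, Shepp, and Eddy [14] proved a limit law for vertex degrees in the minimum spanning tree, whose greedy structure has no counterpart here. Teplitskaya's recent problem list [15] describes the random Euclidean Steiner problem as unexplored. We know of no earlier limit law for the number of Steiner points or full sets, and of no earlier proof that a giant full component is absent in the plane.

The main borrowed idea is that of Imry and Ma [10], made rigorous by Aizenman and Wehr [1]; see [7] for general versions. In two dimensions, the influence of a square's surroundings and the random fluctuations inside it have the same order. The first is bounded on that scale and the second is Gaussian, and this forces certain averages to be unique. Lemma 2 and Theorem 1 adapt their argument. We also use Maxwell's length formula [9] and the Mecke-type counting of tuples familiar from the theory of point processes [11].

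## 4. THE LIMIT LAW

### 4.1. Step 1: Linear Statistics of the Forces

#### 4.1.1. Deterministic Estimates

**Lemma 1.** *Let $T$ be a Steiner minimal tree for $X$.*

*(a) For every disc, $|T\cap B(x,r)|\le 8r+L(X\cap B(x,r))$.*

*(b) For every Lipschitz vector field $W$, with $\partial W$ its derivative along $T$,*
$$|(\mathrm{id}+W)(T)|\le |T|-\sum_t\langle g_t,W(t)\rangle+\tfrac12\int_T|\partial W|^2. \tag{1}$$
*Consequently, for arbitrary displacements $y_t$,*
$$L(\{t+y_t\})\le L(X)-\sum_t\langle g_t,y_t\rangle+C\sum_t |y_t|^2/r_t. \tag{2}$$

*(c) Let $Q$ be a square of side $s$, and let $\xi$ and $Y$ be finite sets inside and outside $Q$, respectively. Then*
$$|L(Y\cup\xi)-L(\xi)-L(Y\cup\partial Q)|\le 8s+\mathrm{dist}(Y,Q),$$
*where the distance is taken to be zero if $Y$ is empty.*

*Proof.* For (a), replace the part of $T$ in the disc by the bounding circle, a shortest tree on the enclosed terminals, and a segment joining the two.

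For (1), integrate $|\tau+z|\le1+\langle\tau,z\rangle+|z|^2/2$ along each edge, where $\tau$ is the unit tangent and $z=\partial W$. The endpoint terms cancel at Steiner points. For (2), let $W=y_t$ on $B(t,r_t/2)$, let it decrease linearly to zero on the boundary of $B(t,r_t)$, and apply (a).

For (c), optimal networks for $\xi$ and $Y\cup\partial Q$ can be joined at cost at most $s$. Conversely, if $Y$ and $\xi$ are nonempty, cut their tree along $\partial Q$ and add $\partial Q$ to both parts. If either set is empty, the bound is immediate. ■

#### 4.1.2. The Mean Cost of a Local Configuration

Fix a local vector function $V$ of range $\rho$ with $|V|\le1$. For $|\alpha|\le1$, put
$$X^\alpha=\{t+\alpha V(t,X):t\in X\},\qquad L_\alpha(X)=L(X^\alpha).$$

Let $D$ be a large square of any orientation, and let $Q=[0,s]^2$, where $s\in\{1,2,4,\dots\}$. Choose $x$ uniformly subject to $x+Q\subset D$, and put $Y=\Pi_D\setminus(x+Q)$. For finite $\xi\subset Q$, define
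$$H^s_{D,\alpha}(\xi)=E\,L_\alpha\big(Y\cup(x+\xi)\big)-E\,L_\alpha(\Pi_D).$$

**Lemma 2.** *There are functions $H^s$, Lipschitz in each point of $\xi$, such that $H^s_{D,\alpha}(\xi)\to H^s(\xi)$ along every sequence with $\mathrm{area}(D)\to\infty$ and $\alpha\to0$.*

*Proof.* Form $Y'$ from $Y$ by displacing only the points farther than $\rho+1$ from $x+Q$. This set does not depend on $\xi$. Replacing $L_\alpha(Y\cup(x+\xi))$ by $L(Y'\cup(x+\xi))$ changes its mean by $O(|\alpha|(1+\#\xi))$, with a constant depending on $s$ and $\rho$.

Up to this error, $H^s_{D,\alpha}$ is therefore 1-Lipschitz in each point. Applying Lemma 1(c) to $\xi$ and to $\Pi_Q$ and subtracting gives, up to the same error,
$$|H^s_{D,\alpha}(\xi)-L(\xi)+E\,L(\Pi_Q)|\le Cs. \tag{3}$$
This estimate also holds for each fixed $x$. By a diagonal argument, every sequence has a subsequence along which the functions converge for all $s$ and $\xi$.

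Any limit $H$ satisfies (3) and has $E\,H^s(\Pi_Q)=0$. It is also consistent, in the following sense. Divide a square $Q'$ of side $s'>s$ into squares $Q_i$ of side $s$. Identifying each $Q_i$ with $Q$ by translation, we have
$$E\big[H^{s'}(\Pi_{Q'})\mid \Pi_{Q_i}\big]=H^s(\Pi_{Q_i}). \tag{4}$$
Indeed, before the limit, this is an identity for each fixed position of $Q'$ in $D$. The two ranges of positions being averaged differ in a vanishing fraction, and (3) justifies dominated convergence.

Let $\Delta^s$ be the difference of two such limits, possibly from different sequences. By (3), $|\Delta^s|\le C_0s$ for an absolute constant $C_0$. Put
$$v(s)=s^{-2}E\,\Delta^s(\Pi_Q)^2.$$
The variables $\Delta^s(\Pi_{Q_i})$ are independent, identically distributed, and centered. Hence (4) gives
$$E\Big(\frac{\Delta^{s'}(\Pi_{Q'})}{s'}-\frac1{s'}\sum_i\Delta^s(\Pi_{Q_i})\Big)^2=v(s')-v(s). \tag{5}$$
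Thus $v(s)$ increases to a limit $v_\infty\le C_0^2$.

Fix $s$ and let $s'\to\infty$. The first term in (5) stays in $[-C_0,C_0]$. The second converges in law to $\sqrt{v(s)}\,Z$, where $Z$ is standard normal. Therefore
$$E\big(\sqrt{v(s)}\,|Z|-C_0\big)_+^2\le v_\infty-v(s).$$
Now let $s\to\infty$. Since $Z$ is unbounded, $v_\infty=0$. Each $\Delta^s$ vanishes almost everywhere, and hence everywhere by continuity. All sub-sequential limits coincide. ■

#### 4.1.3. Convergence of the Forces

**Theorem 1.** *Let $V$ be a bounded local vector function. Let $X$ consist of $n$ independent uniform points in a square of area $(1+o(1))n$. Then*
$$\frac1n\sum_{t\in X}\langle V(t,X),g_t\rangle$$
*converges in probability to a constant $m(V)$, which does not depend on the orientation of the square.*

*Proof.* Assume $|V|\le1$. We first treat $\Pi_D$, where $D$ has area $A$. For almost every $\alpha$, the displaced points are almost surely distinct, since each pair collides for at most one $\alpha$. For such $\alpha$, let $g^\alpha_t$ be the force at the image of $t$ in a measurably chosen Steiner minimal tree of the displaced set.

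Fix $\xi$ in the interior of $Q$, and fix $t\in\xi$. In the experiment defining $H^s_{D,\alpha}(\xi)$, let $\bar g$ be the mean of $g^\alpha_{x+t}$. Let $\xi_y$ be obtained by moving $t$ to $t+y$. For small $y$ and $\alpha$, inequality (2) gives
$$H^s_{D,\alpha}(\xi_y)\le H^s_{D,\alpha}(\xi)-\langle\bar g,y\rangle+O(|y|^2+|\alpha|),$$
with a constant independent of $D$.

By Lemma 2, $\bar g\to-\nabla_tH^s(\xi)$ whenever $H^s$ is differentiable at $\xi$. This holds for almost every $\xi$, by Rademacher's theorem.

Take $s>2\rho+1$, so that $\xi$ determines $V$ at terminals in the central unit square of $Q$. Sum over those terminals and average over $\xi=\Pi_Q$. Terminals near $\partial D$ contribute $o(A)$, so dominated convergence gives a constant $m$ with
$$A^{-1}E\sum_t\langle V(t,\Pi_D),g_t^\alpha\rangle\to m\qquad(A\to\infty,\ \alpha\to0).$$

The function $\alpha\mapsto L_\alpha$ is Lipschitz. By (2), its derivative is $-\sum_t\langle V,g^\alpha_t\rangle$ almost everywhere. So for every $\eta>0$, all sufficiently small $|\alpha|$, and all large $A$,
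$$|E\,L_\alpha(\Pi_D)-E\,L(\Pi_D)+\alpha mA|\le\eta|\alpha|A. \tag{6}$$

For fixed $\alpha$, we next claim that $L_\alpha(X)=E\,L_\alpha(\Pi_D)+o(n)$ in probability. Cover the unit neighborhood of $D$ by grid squares $Q_i$ of fixed side $s$. The cutting argument of Lemma 1(c) shows that, for large $A$,
$$\Big|L_\alpha(X)-\sum_iL(X^\alpha\cap Q_i)\Big|\le CA/s,$$
and likewise for $\Pi_D$. For Poisson input, the summands have bounded second moments and a finite range of dependence, so their sum has variance $O(A)$. Passing from $\Pi_D$ to $X$ adds or deletes $o(n)$ points. This changes $o(n)$ summands, whose total is $o(n)$ by Cauchy–Schwarz. Letting $s\to\infty$ proves the claim.

Combine the claim with (6), and apply (2) with $y_t=\alpha V(t,X)$. With probability tending to one,
$$\alpha\Big(\frac1n\sum_t\langle V,g_t\rangle-m\Big)\le2\eta|\alpha|+\frac{C\alpha^2}{n}\sum_t\frac1{r_t}.$$
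Since $P(r_t\le r)\le Cr^2$, the mean of $1/r_t$ is bounded. Taking $\alpha$ small, of either sign, completes the proof. ■

### 4.2. Step 2: Measuring Directions

#### 4.2.1. Rings

Let $\zeta=e^{2\pi i/M}$. An *$M$-ring* is a tuple $(c_1,\dots,c_M)$ with $|c_j-\zeta^j|\le M^{-2}$. For a smooth real function $f$ on the unit circle, regarded also as a function of the angle, put
$$W_f(e^{i\theta})=\big(f(\theta)+if'(\theta)\big)e^{i\theta}.$$
If a terminal set contains a translated and scaled $M$-ring, with forces $g_1,\dots,g_M$, its *reading* is
$$R(f)=\int_0^{2\pi}f\,d\theta+\sum_{j=1}^M\langle W_f(\zeta^j),g_j\rangle .$$

**Lemma 3.** *Fix $\eta>0$ and finitely many smooth functions $f$. For every sufficiently large $M$ there is $a\ge4$ with the following property. Suppose $X$ consists of an $M$-ring and a nonempty finite set outside $B(0,a)$. Then for every Steiner minimal tree of $X$ there is a star $\sigma$ such that, for each of the given $f$,*
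$$\Big|R(f)-\sum_{u\in\sigma}f(u)\Big|\le\eta,\qquad\Big|\sum_jg_j-\sum_{u\in\sigma}u\Big|\le\eta .$$

The proof is in the Appendix.

We use two experiments on $X_n$. In the *one-ring experiment*, $t_1$ is replaced by the $M$ points $t_1+\varepsilon c_j$. Here $0<\varepsilon<1/10$, and the $c_j$ are independent and uniform in the discs $B(\zeta^j,M^{-2})$. In the *two-ring experiment*, both $t_1$ and $t_2$ are replaced, independently.

We write $R_1$ and $R_2$ for the readings in the optimal tree of the modified input. The symbol $g_{t_1}$ still refers to the original tree.

**Lemma 4.** *Fix $M$, $\varepsilon$, $f$, and $J$. Let $\varphi$ be a bounded local function that vanishes when more than $J$ terminals lie in $B(t,1)$, and put $\varphi_i=\varphi(t_i,X_n)$. There is a constant $b$, independent of the orientation of the square, such that*
$$E[\varphi_1R_1(f)]\to b,\qquad E[\varphi_1R_1(f)\,\varphi_2R_2(f)]\to b^2$$
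*in the one-ring and two-ring experiments, respectively.*

*Proof.* Let $p$ be the density of $(\varepsilon c_1,\dots,\varepsilon c_M)$. For a terminal set $Y$, define
$$S(Y)=\frac1n\sum_{y}\int p(y_1-t,\dots,y_M-t)\,\varphi\big(t,(Y\setminus y)\cup\{t\}\big)\,R_y(f)\,dt .$$
The sum is over ordered $M$-tuples $y$ of distinct points of $Y$, and $R_y$ uses their forces in the tree of $Y$.

By the condition on $\varphi$, each terminal occurs in boundedly many nonzero terms. Thus $S$ is the sum of a statistic covered by Theorem 1 and an average of a bounded local function that does not involve the tree. The latter converges by the usual law of large numbers.

Hence, for $n+O(1)$ uniform points in a square of area $n$, the bounded variable $S(Y)$ converges in probability to a constant $b$. Its first two moments converge to $b$ and $b^2$.

Take $\#Y=n+M-1$. There are $(1+o(1))n^M$ tuples, each with density $n^{-M}$. Integrating over a tuple shows that
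$$E\,S(Y)=E[\varphi_1R_1(f)]+o(1).$$
The error includes the centers $t$ near the boundary of the square.

Now take $\#Y=n+2M-2$ and expand $S(Y)^2$. Pairs of centers within any fixed distance contribute $O(1/n)$ in expectation. For the other pairs, the tuples are disjoint, and neither is within the range of the other's factor $\varphi$. The same integration gives
$$E\,S(Y)^2=E[\varphi_1R_1(f)\,\varphi_2R_2(f)]+o(1).\qquad\blacksquare$$

#### 4.2.2. From Rings to Ordinary Terminals

Inserting a ring may change the optimal tree far away. It nevertheless has little effect on the force at the place of insertion.

**Lemma 5.** *In either experiment, let $G$ be the sum of the forces on the first ring. Then*
$$\limsup_{n\to\infty}E|G-g_{t_1}|\le C\sqrt\varepsilon .$$

*Proof.* Let $\ell(y)$ be the optimal length for $X_n$ with $t_1$ moved by $y$, and put $r=r_{t_1}$. Replacing a terminal by a ring changes any optimal length by at most $C\varepsilon$.

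Suppose $r\ge4\varepsilon$. The vector field used for (2) then translates the first ring rigidly and moves no other terminal. Thus
$$\ell(y)\le\ell(0)-\langle G,y\rangle+C|y|^2/r+C\varepsilon .$$
By (2), the same holds with $g_{t_1}$ in place of $G$. Add one inequality at $y$ to the other at $-y$, in both orders:
$$|\langle G-g_{t_1},y\rangle|\le2\ell(0)-\ell(y)-\ell(-y)+C|y|^2/r+C\varepsilon. \tag{7}$$

The optimal length is 1-Lipschitz in $t_1$, and $t_1$ is uniform in the square. Translating the domain of integration therefore shows that
$$E[2\ell(0)-\ell(y)-\ell(-y)]=O(|y|^2/\sqrt n).$$

The excluded event $r<4\varepsilon$ has probability $O(\varepsilon^2)$. On it, the second difference has absolute value at most $2|y|$. Moreover, $|G|\le C(1+\nu)$, where $\nu$ counts the original terminals in $B(t_1,10\varepsilon)$. To see this when $t_2$ is not among them, use Lemma 1(a) to choose a circle of radius between $2\varepsilon$ and $3\varepsilon$ with $O(1+\nu)$ crossings, and balance the forces inside it. The probability that $t_2$ is among them tends to zero, and $|G|\le M$ always.

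Take expectations in (7) for $y=\sqrt\varepsilon$ and $y=i\sqrt\varepsilon$. ■

Let $\chi(t,X)$ indicate that $t$ has no other terminal within distance $2a\varepsilon$, and that at most $J$ terminals lie in $B(t,1)$. Given $\eta$ and finitely many $f$, choose $M$ and $a$ by Lemma 3 for the error $\eta/2$. Then choose $J$ large and $\varepsilon$ small. Lemmas 3 and 5 yield the following for all large $n$, for each ring in either experiment.

> **(P)** Whenever $\chi_i=1$, there is a star $\sigma$ with $|R_i(f)-\sum_{u\in\sigma}f(u)|\le\eta$ for all the given $f$. With probability at least $1-\eta$, we have both $\chi_i=1$ and $|\sum_{u\in\sigma}u-g_{t_i}|\le\eta$.

The sum $g$ of a star nearly determines the star:

- If $0<|g|<1$, the star is a uniquely determined pair.
- If $|g|=1$, it is $\{g\}$ or $\{ge^{i\pi/3},ge^{-i\pi/3}\}$. All these vectors have the same class.
- If $g=0$, it is an opposite pair or an equiangular triple, and all its members have one class.

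In particular, two stars with the same nonzero sum have the same set of classes. Also, for any continuous function $h$ on the unit circle, the vector $\sum_{u\in\sigma}h(u^6)u$ depends only on the sum of $\sigma$. The dependence is continuous, because the space of stars is compact.

**Theorem 2.** *Let $V$ be a bounded local vector function, and let $h$ be a continuous real function on the unit circle. Then*
$$\frac1n\sum_{t\in X_n}\ \sum_{u\in\sigma_t}h(u^6)\,\langle V(t,X_n),u\rangle$$
*converges in probability to a constant.*

*Proof.* By approximation and linearity, it suffices to treat
$$z_i=\varphi_i\sum_{u\in\sigma_{t_i}}f(u),$$
where $\varphi$ is bounded and local, $h$ is smooth, and $f(u)$ is one coordinate of $h(u^6)u$.

Fix $\delta>0$. By (P) and the continuity just noted, the parameters can be chosen so that
$$E|z_i-\varphi_i\chi_iR_i(f)|\le\delta$$
in both experiments, for large $n$. Both terms are bounded independently of those parameters.

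Lemma 4, applied to $\varphi\chi$, gives a number $b$ such that $Ez_1=b+O(\delta)$ and $Ez_1z_2=b^2+O(\delta)$ for all large $n$. Since $\delta$ is arbitrary, $Ez_1$ converges and $\mathrm{Cov}(z_1,z_2)\to0$. The $z_i$ are exchangeable, so their average converges in mean square. ■

### 4.3. Step 3: Full Sets

#### 4.3.1. Identifying a Component by Its Direction

A *label of radius $\rho$ at $t$* is a pair $\lambda=(S,c)$. Here $t\in S\subseteq X\cap B(t,\rho)$, and $c$ assigns a sixth root of unity $c_s$ to each $s\in S$, with $c_t=1$ and $\sum_s c_s=0$. Put
$$Z_\lambda=\sum_{s\in S}c_s\,s,\qquad u_\lambda=-Z_\lambda/|Z_\lambda|.$$
Almost surely, no $Z_\lambda$ is zero. The *class* of $\lambda$ is $u_\lambda^6$.

Let $F$ be a full component, with terminal set $S$ and rays $u_s$. Summing over its edges gives Maxwell's identities
$$\sum_su_s=0,\qquad\sum_s\bar u_s\,s=-|F|.$$
Thus $c_s=\bar u_su_t$ defines a label at $t$ for which $u_\lambda=u_t$. We call it *the label of $F$*.

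Call $t$ *$(\rho,\gamma)$-ambiguous* if it has a ray $u$, belonging to a component $F$, and a label $\lambda$ of radius $\rho$ other than that of $F$, such that $|u^6-u_\lambda^6|\le\gamma$.

**Lemma 6.** *For every $\rho$,*
$$\lim_{\gamma\to0}\limsup_{n\to\infty}P\big(t_1\text{ is }(\rho,\gamma)\text{-ambiguous}\big)=0.$$
*Furthermore, $\lim_{\kappa\to0}\limsup_{n\to\infty}P(|g_{t_1}|<\kappa)=0$.*

*Proof.* Fix $J$ and $K>2\rho$. Call $t$ *exceptional* if one of the following holds.

1. More than $J$ terminals lie in $B(t,2\rho)$.
2. Two distinct labels of radius $K$ at $t$ have classes within $\gamma$.
3. For some terminal $t'$ with $2\rho<|t-t'|\le K$, labels of radius $\rho$ at $t$ and $t'$ have classes within $2\gamma$.

In case 2, the linear forms $Z_\lambda$ are not proportional, because they are distinct and both have $c_t=1$. In case 3, they involve disjoint sets of variables. In either case their ratio is a nonconstant rational function, so the classes differ for almost every configuration.

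The terminals in a fixed disc about $t_1$ converge in total variation to a Poisson process with its center added. Hence the limiting probabilities of cases 2 and 3 tend to zero with $\gamma$.

Suppose $t$ is ambiguous through $F$ but is not exceptional. Then $|F|>K$, since otherwise case 2 would hold. Among all such terminals of $F$, choose a maximal subset with mutual distances greater than $2\rho$. By case 3, these distances exceed $K$, so the subset has at most $1+2|F|/K\le3|F|/K$ members. By case 1, $F$ has at most $3J|F|/K$ such terminals altogether.

Summing over $F$ gives at most $CJn/K$ terminals. Choose $J$ large, then $K$ large, then $\gamma$ small. This proves the first assertion.

If $|g_t|<\kappa<1$, two rays at $t$ have classes within $C\kappa$. If one of their components has length at most $\rho$, then $t$ is $(\rho,C\kappa)$-ambiguous. Otherwise $t$ joins two components longer than $\rho$. There are at most $Cn/\rho$ such components, and since $T$ is a tree, at most that many terminals join two of them. Choosing $\rho$ large and then $\kappa$ small proves the second assertion. ■

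#### 4.3.2. Full Sets of Fixed Size

**Theorem 3.** *Fix $k\ge2$. For $k$-element sets $S\subseteq X$, let $\psi(S,X)$ be bounded, measurable, and translation invariant. Suppose it depends only on $S$ and the terminals within a fixed distance of $S$. Then*
$$\frac1n\sum_S\psi(S,X_n),$$
*summed over the full sets of size $k$ of the Euclidean Steiner minimal tree of $X_n$, converges in probability to a constant. In particular, their number $N_k$ satisfies $N_k/n\to f_k$ for a constant $f_k$.*

*Proof.* Put $q(w,w')=(1-|w-w'|/\gamma)_+$. If at most $J$ terminals lie in $B(t,\rho)$, define
$$A_t=\frac1k\sum_{\lambda=(S,c)}\psi(S,X_n)\sum_{u\in\sigma_t}q(u^6,u_\lambda^6)\,\langle u_\lambda,u\rangle,$$
where $\lambda$ ranges over the labels of radius $\rho$ at $t$ with $\#S=k$. Otherwise put $A_t=0$.

The kernel $q$ is a uniform limit of finite sums of products $h(w)h'(w')$ of continuous functions. The labels are determined locally, and their number is bounded. Theorem 2 therefore shows that $n^{-1}\sum_tA_t$ converges in probability to a constant.

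Let $A_t^*$ be the sum of $\psi(S,X_n)/k$ over the full sets of size $k$ containing $t$. The statistic in the theorem is $n^{-1}\sum_tA_t^*$. If $t$ is unambiguous, a term of $A_t$ can be nonzero only when $\lambda$ is the label of the component containing $u$. In that case $q(u^6,u_\lambda^6)\langle u_\lambda,u\rangle=1$.

There are thus only three sources of error in $n^{-1}\sum_tE|A_t-A_t^*|$.

- Components with $k$ terminals and length greater than $\rho$ contribute $O(1/\rho)$.
- The cutoff at $J$ contributes an amount that tends to zero as $J\to\infty$, because $A_t^*$ is bounded.
- Ambiguous terminals contribute their expected fraction, times a constant independent of $\gamma$.

Choose $\rho$, $J$, and $\gamma$ in that order. By Lemma 6, the total can be made arbitrarily small for large $n$. The theorem follows. ■

**Corollary 1.** *Put $f_*=\sum_{k\ge2}f_k$. In probability, the Euclidean Steiner minimal tree of $X_n$ has $(f_*+o(1))n$ full components and $(1-f_*+o(1))n$ Steiner points.*

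*Proof.* Since the components form a tree, $\sum_k(k-1)N_k=n-1$. Hence $\sum_{k>K}N_k\le n/K$, and Theorem 3 gives $n^{-1}\sum_kN_k\to f_*$. A component with $k$ terminals has $k-2$ Steiner points, so their total number is $n-1-\sum_kN_k$. ■

#### 4.3.3. Large Full Sets

A component with linearly many terminals would single out one class of directions. This is incompatible with limits that do not depend on the orientation of the square.

**Theorem 4.** *If $k_{\max}$ is the size of the largest full set in the Euclidean Steiner minimal tree of $X_n$, then $k_{\max}/n\to0$ in probability.*

*Proof.* Let $\mathcal E$ be the event that $t_1$ and $t_2$ belong to a common full component. Since
$$P(\mathcal E)\ge \frac{E[k_{\max}(k_{\max}-1)]}{n(n-1)},$$
it suffices to show that $P(\mathcal E)\to0$.

Divide the unit circle into $m$ equal arcs. Choose smooth functions $0\le h_j\le1$, successive rotations of one another through $2\pi/m$, such that $h_j=1$ on a neighborhood of the $j$th closed arc and $\sum_jh_j\le3$. Put $F_j(u)=h_j(u^6)$.

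Fix $\kappa>0$. Apply (P) to $F_1,\dots,F_m$, with $\eta$ small in terms of $m$ and $\kappa$, and with $M$ divisible by $6m$. Let $b_j$ be the constant of Lemma 4 for $F_j$ and $\varphi=\chi$.

Rotation through $2\pi/(6m)$ preserves the law of the ring up to relabeling, and permutes the $F_j$ cyclically. The constants in Lemma 4 do not depend on the orientation of the square, so all the $b_j$ are equal. A star has at most three members, so (P) gives $\sum_jb_j\le9+m\eta$ and $b_j\ge-\eta$. Thus $|b_j|\le10/m$.

Now perform the two-ring experiment. Suppose that $\mathcal E$ occurs, that $|g_{t_1}|,|g_{t_2}|\ge\kappa$, and that the likely event in (P) holds for both rings. Let the class of the common component lie in arc $j$.

Stars with the same nonzero sum have the same classes. By compactness, for small $\eta$ each of the two stars supplied by (P) contains a vector $u$ with $F_j(u)=1$. Both readings of $F_j$ are then at least $1-\eta$.

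In all cases, $-\eta\le\chi_iR_i(F_j)\le3+\eta$. It follows that
$$P(\mathcal E)\le2P(|g_{t_1}|<\kappa)+\sum_jE[\chi_1R_1(F_j)\,\chi_2R_2(F_j)]+Cm\eta .$$
By Lemma 4, the sum tends to $\sum_jb_j^2\le100/m$. Let $\eta\to0$, then let $\kappa\to0$ using Lemma 6, and finally let $m\to\infty$. ■

## 5. REMARKS ON SCOPE

The plane is essential to Lemma 2. In dimension $d$, the bound corresponding to (3) has order $s^{d-1}$, while the fluctuations have order $s^{d/2}$. For $d\ge3$ they yield no contradiction.

The Euclidean metric is used in the second-order estimate (1) and in the identification of a component by its direction. Rectilinear edges have no such identifying direction, and we make no claim for that metric.

We have not shown that the tree near a terminal is determined by nearby terminals. The theorems concern frequencies, and their proofs do not need that property.

## 6. CONCLUSIONS

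For uniform terminals in a square, the Euclidean full-set decomposition has deterministic limiting frequencies and no giant part. Several questions remain open.

First, our results give only $\sum_k(k-1)f_k\le1$. We expect equality, but we have not excluded a positive fraction of terminals lying in components whose sizes tend to infinity while remaining $o(n)$. We expect the largest size to be logarithmic.

Second, the proof gives no rate of convergence and no method for computing the $f_k$ to a prescribed accuracy.

Third, we count the full sets that are used. Bounding the number that survive a Euclidean generation algorithm is a separate problem.

## APPENDIX: PROOF OF LEMMA 3

Fix a large $M$. Consider any sequence of inputs as in the lemma with $a\to\infty$, and a Steiner minimal tree $T$ for each. We find a subsequence and a star $\sigma$ along which the second error tends to zero and the first has limit superior at most $\eta/2$. The required size of $M$ will not depend on the sequence. The lemma then follows by contradiction.

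**The limiting star.** By Lemma 1(a), $|T\cap B(0,r)|\le8r+8$ for $2\le r\le a$. So some circle of radius between $a/2$ and $a$ is crossed at most 20 times. The forest inside it has $O(M)$ edges.

Pass to a subsequence in which this forest has a fixed combinatorial type, and each vertex either converges or tends to infinity. Passing to a further subsequence, each edge converges to a point, segment, half-line, or line, or else leaves every bounded set. Count a line as two half-lines. Let $u_1,\dots,u_p$ be the outward directions of the half-lines. Since there are terminals outside the ring, $p\ge1$.

Take a large disc $B=B(0,\rho)$ that contains all the finite vertex limits and meets every limiting half-line. Eventually $T$ crosses $\partial B$ at $p$ points, whose limits are $y_l=\rho u_l+O(1)$ as $\rho\to\infty$. The limiting length in $B$ is $p\rho+O(1)$.

If two of the $u_l$ made an angle below $120^\circ$, a Steiner point would save length proportional to $\rho$. So $\sigma=\{u_1,\dots,u_p\}$ is a star. Balancing forces in $B$ gives $\sum_jg_j\to\sum_lu_l$, which is the second assertion.

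The set $T\cap B$ is eventually connected. Indeed, no edge on the tree path between consecutive ring points is longer than their distance, by the usual exchange argument. So the ring lies in one component of $T\cap B$. Any other component would give a proper nonempty subset of $\sigma$ with sum zero, and a star has no such subset.

**An upper bound.** Replace $T\cap B$ by the unit circle, radial segments to the crossing points, and short segments to the ring points. This gives
$$\limsup|T\cap B|\le2\pi+\sum_l(|y_l|-1)+1/M. \tag{8}$$

**A lower bound after deformation.** From here on, implied constants may depend on $f$, but not on $M$, $\rho$, or the sequence. Extend $W_f$ to a smooth vector field supported in $B(0,2)$.

For small $|\alpha|$, the map $\mathrm{id}+\alpha W_f$ takes the unit circle to a convex curve $\Gamma$. This curve has bounded curvature, support function $1+\alpha f$, and length $2\pi+\alpha\int f$. Let $N$ be the image of $T\cap B$. By the calculation giving (1), and by Lemma 1(a),
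$$|N|\le|T\cap B|-\alpha\sum_j\langle W_f(\zeta^j),g_j\rangle+O(\alpha^2+1/M). \tag{9}$$

We can make $N$ contain $\Gamma$ at extra cost $O(1/\log M)$, by a projection argument of the kind used for Gołąb's theorem [5]. The length of $N$ near $\Gamma$ is bounded. By the coarea inequality, there is $r\in[M^{-1},M^{-1/2}]$ such that $N$ has $\nu$ points at distance exactly $r$ from $\Gamma$, with $r\nu=O(1/\log M)$.

Since $N$ is connected, its part within distance $r$ of $\Gamma$ has at most $\nu$ components. Nearest-point projection maps these to arcs of $\Gamma$ and increases lengths by a factor of at most $1+O(r)$. The arcs contain the projections of all the displaced ring points, so each gap between arcs has length $O(1/M)$. This part of $N$ therefore has length at least $|\Gamma|-O(r+\nu/M)$.

Replace this part by $\Gamma$ together with $\nu$ connecting segments of length $r$. The resulting network $N'$ is connected, and $|N'|\le|N|+O(1/\log M)$.

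A tree that joins a point $x\in\Gamma$ to points $y_l$, $l\in I$, has length at least
$$\sum_{l\in I}\langle y_l-x,u_l\rangle .$$
To see this, expand each $y_l-x$ along the tree. Each edge vector is paired with a partial sum of $\sigma$, which has norm at most one. Also, $\langle x,u_l\rangle\le1+\alpha f(u_l)$. Applying these facts to the parts of $N'$ outside $\Gamma$ gives
$$\liminf|N|\ge2\pi+\alpha\int f+\sum_l\big(\langle y_l,u_l\rangle-1-\alpha f(u_l)\big)-O(1/\log M). \tag{10}$$

**Conclusion.** Combine (8), (9), and (10). As $\rho\to\infty$, we have $|y_l|-\langle y_l,u_l\rangle\to0$. Hence
$$\limsup\ \alpha\Big(R(f)-\sum_lf(u_l)\Big)\le O(\alpha^2+1/\log M).$$
Taking $\alpha=\pm(\log M)^{-1/2}$ bounds the limiting error by $O((\log M)^{-1/2})$. For large $M$, this is below $\eta/2$ for all the given $f$. ■
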